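\documentclass[a4paper,11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\DeclareMathOperator{\Det}{Det}
\DeclareMathOperator{\Span}{Span}
\newcommand{\EX}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\bx}{\bm{x}}
\newcommand{\bK}{\bm{K}}
\newcommand{\lep}{\lesssim_{\PP}}
\newcommand{\gep}{\gtrsim_{\PP}}

\title{The Lebesgue constant of continuous volume sampling}
\author{Claude}
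\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kernel interpolation at $N$ nodes drawn by continuous volume sampling (VS) has an error governed by the spectrum of the kernel. Belhadji, Bardenet and Chainais, who proved this, left open the size of the Lebesgue constant $\Lambda_N$, the factor by which errors in the data are amplified. We prove lower bounds showing that their guarantees cannot be made stable for smooth kernels, and upper bounds with the same exponents. For the Sobolev kernel of order $s=d/2+\nu$ on the $d$-dimensional torus, $\Lambda_N=N^{\kappa+o(1)}$, where $\kappa=0$ for $\nu\le 1/2$, $\kappa=(2\nu-1)/(d+2\nu)$ for $1/2\le\nu\le1$, and $\kappa=1/(d+2)$ for $\nu\ge1$. On the circle, for spectra that decay at least geometrically, $\Lambda_N$ is of order $N^{5/4}$ up to a factor $(\log N)^{3/4}$. For the Gaussian kernel with a Gaussian measure, it grows exponentially, as fast as the error bound decays. Finally, $\EX\Lambda_N^2\le 2N^3$ for every homogeneous kernel, and this order is attained.
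\end{abstract}

\tableofcontents

\section{Introduction}
Interpolation by kernel translates is a standard way of rebuilding a function from finitely many values. Let $k$ be a positive semi-definite kernel on a set $\X$, with reproducing kernel Hilbert space (RKHS) $\F$. Let $\bx=(x_1,\dots,x_N)$ be a design whose Gram matrix $\bK(\bx)=(k(x_i,x_j))$ is invertible. The interpolant of $f$ is
\[
\Pi f=\sum_{i=1}^N f(x_i)\,\ell_i,
\]
where the \emph{cardinal function} $\ell_i$ is the element of $\mathcal T(\bx)=\Span(k(\cdot,x_j))_{j\le N}$ with $\ell_i(x_j)=\delta_{ij}$. On $\F$, the map $\Pi$ is the orthogonal projection onto $\mathcal T(\bx)$.

\citet{BBC20} proposed to draw $\bx$ with density proportional to $\Det\bK(\bx)$, a law that they named \emph{continuous volume sampling}. For polynomial and geometric spectra, and for $\mu$ in the range of the integral operator of $k$, they bounded $\EX\|\mu-\Pi\mu\|_\F^2$ by a multiple of the $N$-th eigenvalue. For bounded kernels, this also controls the uniform norm.

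These guarantees require exact data. If each value $\mu(x_i)$ may be off by $\eta$, the worst uniform error lies between $\eta\Lambda_N$ and $\eta\Lambda_N+\|\mu-\Pi\mu\|_\infty$, where
\begin{equation}
\Lambda_N=\sup_{y\in\X}\sum_{i=1}^N|\ell_i(y)|
\end{equation}
is the \emph{Lebesgue constant}. The proofs of \citet{BBC20} avoid this quantity, and their conclusion asks how it behaves under VS. Since the nodes repel each other, one may hope that it grows as slowly as on a grid.

In this work, we show that it does not, and we determine its growth in the cases of Table~\ref{tab}. They include both running examples of \citet{BBC20}. Each of the first three rows has its own cause: close pairs of nodes, long-range fluctuations of the design, and the tails of the reference measure.

\begin{table}[h]
\centering
\begin{tabular}{lll}
\toprule
Kernel and measure & $\Lambda_N$ under VS & Statement\\
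\midrule
Sobolev on $\T^d$, $s\ge d/2+1$ & $N^{1/(d+2)+o(1)}$ & Theorem~\ref{thm:sob}\\
Periodic Gaussian or Poisson on $\T$ & $N^{5/4+o(1)}$ & Theorem~\ref{thm:ana}\\
Gaussian on $\R$, Gaussian measure & $\sigma_N^{-1/2+o(1)}$ & Theorem~\ref{thm:gau}\\
Worst homogeneous kernel & order $N^{3/2}$ & Theorem~\ref{thm:gen}, Proposition~\ref{prop:sph}\\
\bottomrule
\end{tabular}
\caption{Growth of the Lebesgue constant; $\sigma_N$ is the $N$-th eigenvalue.\label{tab}}
\end{table}

Section~\ref{sec:rel} reviews earlier work and Section~\ref{sec:vs} collects the properties of VS that we use. The results are stated in Section~\ref{sec:main}, their proofs are outlined in Section~\ref{sec:sketch}, and Section~\ref{sec:con} lists what remains open. The appendices contain the full proofs.

\paragraph{Notation and assumptions.}
The reference measure $\omega$ is a probability measure on $\X$. The kernel is bounded and has a pointwise expansion $k(x,y)=\sum_m\sigma_me_m(x)\overline{e_m(y)}$ with at least $N$ terms. Here $\sigma_m>0$, the $e_m$ are orthonormal in $L_2(\omega)$, and the $e_m^\F=\sqrt{\sigma_m}e_m$ form an orthonormal basis of $\F$. Kernels are real, but we complexify $\F$ when convenient. We write $R_n$ for the sum of all eigenvalues except the $n$ largest, and $p_n=\sum_{|U|=n}\prod_{m\in U}\sigma_m$. On $\T^d=(\R/2\pi\Z)^d$, the measure $\omega$ is uniform and $e_m(x)=e^{\ii m\cdot x}$, $m\in\Z^d$.

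We write $A_N\lep B_N$ if $\lim_{T\to\infty}\limsup_N\PP(A_N>TB_N)=0$. The letters $c,C$ denote positive constants. They may depend on the kernel and on parameters fixed in a proof, but not on $N$ or on the design.

\section{Related work}\label{sec:rel}
We know of no earlier estimate of $\Lambda_N$ under VS. This section describes the nearest results and the origin of our tools.

\subsection{Lebesgue constants of deterministic designs}
For Sobolev kernels and quasi-uniform nodes, \citet{DS10} proved that $\Lambda_N=\mathcal O(\sqrt N)$. \citet{HNW10} obtained $\Lambda_N=\mathcal O(1)$ for Sobolev kernels of integer order on closed manifolds, by showing that cardinal functions decay away from their node; see \citet{EVH25} for a recent account. These results assume that the separation of the nodes is comparable to their fill distance, which fails under VS.

Fekete points maximize $\Det\bK(\bx)$, so they are the modes of VS. A classical argument, recalled in Section~\ref{sec:card}, gives $\Lambda_N\le N$ for them. \citet{KST21} base their analysis of approximate Fekete points on the analogous bound for a truncated expansion. For Gaussian kernels on an interval, \citet{PD05} used potential theory to study how the distribution of the nodes can cause a Runge phenomenon.

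\subsection{Random designs}
Work on repulsive designs since 2020 has concentrated on quadrature and $L_2$ errors; see \citet{BBC23} for determinantal designs and \citet{EM23} for randomly pivoted Cholesky. \citet{Pou24} studies randomized Leja points for polynomial interpolation. Our general upper bounds rest on a cancellation of determinants that goes back to \citet{EZ60} and is familiar in discrete volume sampling \citep{AB13}.

\subsection{Random matrices}
The smallest gap between the eigenvalues of the circular unitary ensemble (CUE) is of order $N^{-4/3}$ \citep{BAB13}, and our Sobolev lower bound exploits the same effect. The maximum of the characteristic polynomial is of order $N(\log N)^{-3/4}$. This was conjectured by \citet{FHK12}, proved to leading order by \citet{ABB17}, and proved in the form we use by \citet{CMN18}. \citet{HKO00} computed the moments of its derivative at an eigenvalue. To pass from such a moment to a typical value, we use a second moment argument from the theory of multiplicative chaos, in the spirit of \citet{Web15}.

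\section{Volume sampling and cardinal functions}\label{sec:vs}
Under VS, $\bx$ has density $\Det\bK(\bx)/(N!\,p_N)$ with respect to $\omega^{\otimes N}$. Unless stated otherwise, $\PP$ and $\EX$ refer to this law.

\subsection{The mixture representation}
\begin{proposition}[\citealp{BBC20}, Propositions 2 and 9]\label{prop:mix}
Draw a set $U$ of $N$ indices with probability $\prod_{m\in U}\sigma_m/p_N$. Given $U$, draw $\bx$ from the projection determinantal point process (DPP) with kernel $\sum_{m\in U}e_m(x)\overline{e_m(y)}$. Then $\bx$ follows VS. Moreover, the leverage scores $\tau_m=\|\Pi e_m^\F\|_\F^2$ satisfy $\EX\tau_m=\PP(m\in U)$.
\end{proposition}
The mixture comes from the Cauchy--Binet formula, so it holds for complex eigenfunctions too. From the law of $U$,
\begin{equation}\label{eq:incl}
\PP(m\in U)\le\frac{\sigma_mp_{N-1}}{p_N},\qquad \PP(m\notin U)\le\frac{p_{N+1}}{\sigma_mp_N}.
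\end{equation}

\subsection{Cardinal functions and ratios of determinants}\label{sec:card}
Let $\bx_{-i}$ be the design without $x_i$, and let $k_i$ be the reproducing kernel of the functions of $\F$ that vanish on $\bx_{-i}$. Then $\ell_i=k_i(\cdot,x_i)/k_i(x_i,x_i)$ and $k_i(y,y)=\Det\bK(\bx_{-i},y)/\Det\bK(\bx_{-i})$. With the Cauchy--Schwarz inequality, this gives
\begin{equation}\label{eq:card}
\|\ell_i\|_\F^2=\frac{\Det\bK(\bx_{-i})}{\Det\bK(\bx)},\qquad \ell_i(y)^2\le\frac{\Det\bK(\bx_{-i},y)}{\Det\bK(\bx)}.
\end{equation}
At Fekete points the last ratio is at most one, whence $\Lambda_N\le N$.

\section{Main results}\label{sec:main}
We begin with upper bounds that hold for large classes of kernels. We then determine the growth of $\Lambda_N$ for three families.

\subsection{Bounds for general kernels}
Call $k$ \emph{homogeneous} if $\sum_{m:\sigma_m=\sigma}|e_m|^2$ is a constant function for every eigenvalue $\sigma$. Translation-invariant kernels on tori and rotation-invariant kernels on spheres are homogeneous for the uniform measure.

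\begin{theorem}\label{thm:gen}
For every kernel,
\begin{equation}\label{eq:gen}
\EX\Lambda_N^2\le N\|k\|_\infty\,\frac{p_{N-1}}{p_N}.
\end{equation}
If $k$ is homogeneous, then $\EX\Lambda_N^2\le2N^3$.
\end{theorem}
The second bound involves neither the spectrum nor the dimension. Among such bounds it is optimal up to a constant.

\begin{proposition}\label{prop:sph}
For $N$ nodes and the kernel $k(x,y)=x\cdot y$ on the unit sphere of $\R^N$, with the uniform measure, $\Lambda_N\gep N^{3/2}$.
\end{proposition}

\subsection{Periodic Sobolev kernels}
\begin{assumption}\label{as:sob}
$\X=\T^d$, $s>d/2$ is real, and $\sigma_m=\sigma(m)$ for a smooth even function $\sigma$ on $\R^d$ such that $\sigma(\xi)\ge c(1+|\xi|)^{-2s}$ and $|\partial^\gamma\sigma(\xi)|\le C_\gamma(1+|\xi|)^{-2s-|\gamma|}$ for all multi-indices $\gamma$.
\end{assumption}
This covers the periodic Mat\'ern kernels, $\sigma_m=(1+|m|^2)^{-s}$, and the periodic Sobolev kernels, $\sigma_m=\max(1,|m|)^{-2s}$. Put $\nu=s-d/2$ and $\bar\nu=\min(\nu,1)$.

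\begin{theorem}\label{thm:sob}
Under Assumption~\ref{as:sob},
\[
\frac{\log\Lambda_N}{\log N}\longrightarrow\kappa:=\frac{\max(2\bar\nu-1,0)}{d+2\bar\nu}\quad\text{in probability}.
\]
If $\nu\ne1$, the lower bound holds without loss: $\Lambda_N\gep N^\kappa$.
\end{theorem}
There are thus two transitions. Polynomial growth starts at $\nu=1/2$, and its exponent stops increasing at $\nu=1$. On the circle, $\Lambda_N=N^{1/3+o(1)}$ for all $s\ge3/2$. The error bound $N^{-s}$ of \citet{BBC20} then survives arbitrary perturbations of size $\eta$ only if $\eta=\mathcal O(N^{-s-1/3})$.

\subsection{Periodic analytic kernels}
Since $\kappa$ is constant for large $s$, one might expect the exponent $1/3$ for analytic kernels on the circle as well. The true exponent is much larger.

\begin{assumption}\label{as:ana}
$\X=\T$, $\sigma_{-m}=\sigma_m>0$, and there is $\alpha<1$ such that $\sigma_{m+1}\le\alpha\sigma_m$ for all $m\ge0$.
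\end{assumption}
Examples are the Poisson kernel, $\sigma_m=\alpha^{|m|}$, and the periodized Gaussian kernel, $\sigma_m=\alpha^{m^2}$.

\begin{theorem}\label{thm:ana}
Under Assumption~\ref{as:ana},
\[
N^{5/4}(\log N)^{-3/4}\lep\Lambda_N\lep N^{5/4}.
\]
The same bounds hold for the Lebesgue constant, on the unit circle, of polynomial interpolation at the eigenvalues of an $N\times N$ Haar unitary matrix.
\end{theorem}
A typical draw from VS is therefore less stable than the mode of VS, for which $\Lambda_N\le N$. The kernel is not to blame: equispaced nodes give $\Lambda_N=\mathcal O(\log N)$, as we note after Lemma~\ref{lem:str}.

\subsection{The Gaussian kernel with a Gaussian measure}
Let $k(x,y)=e^{-(x-y)^2/2}$ on $\R$, and let $\omega$ be centred Gaussian with variance $\alpha/(1-\alpha)^2$, where $0<\alpha<1$. Every one-dimensional Gaussian kernel and measure reduce to this case by an affine change of variable. The eigenvalues are $\sigma_m=(1-\alpha)\alpha^m$, $m\ge0$.

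\begin{theorem}\label{thm:gau}
In this setting, $\Lambda_N^{1/N}\to\alpha^{-1/2}$ in probability.
\end{theorem}
Thus \eqref{eq:gen} is sharp on the exponential scale, and homogeneity cannot be dropped from Theorem~\ref{thm:gen}. The uniform error bound $\mathcal O(\sqrt{\sigma_N})$ of \citet{BBC20} requires data accurate to $\sigma_N^{1+o(1)}$, so half of the digits are lost. In that bound, as in $\Lambda_N$, the supremum runs over the whole line.

\section{Sketch of the proofs}\label{sec:sketch}
Theorem~\ref{thm:gen} follows from \eqref{eq:card}, whose denominators cancel against the density of VS. Proposition~\ref{prop:sph} reduces to the smallest eigenvalue of a Wishart matrix. Both are proved in Appendix~\ref{app:gen}.

\subsection{Close pairs}
Measure distances in units of the mean spacing $N^{-1/d}$. Under Assumption~\ref{as:sob}, a node has a neighbour within distance $t$ with probability about $t^{d+2\bar\nu}$. Such a pair produces a cardinal function of size $t^{1-2\bar\nu}$, and the closest of all pairs gives $N^\kappa$ (Appendix~\ref{app:low}).

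For the upper bound, we must show that neither larger clusters nor the sum over distant nodes do worse. A weighted energy estimate localizes the problem for every real $s>d/2$, with no separation assumption. Each cluster is then treated on its own (Appendix~\ref{app:up}).

\subsection{Characteristic polynomials}
Under Assumption~\ref{as:ana}, the set $U$ differs from an interval only near its ends. Events that are unlikely under the CUE are then unlikely under VS. With $z_j=e^{\ii x_j}$ and $W(z)=\prod_j(z-z_j)$, we show that
\[
|\ell_i(z)|=\frac{|W(z)|}{|W'(z_i)|}\Big|\frac1{z-z_i}-g_i(z)\Big|,\qquad\max_i\|g_i\|_\infty\lep1.
\]
The maximum of $|W|$ contributes $N(\log N)^{-3/4}$, and the sum of $1/|W'(z_i)|$ over any fixed arc contributes $N^{1/4}$. The upper bound is a second moment computation in which the singularities at $z=z_i$ cancel (Appendix~\ref{app:ana}).

\subsection{Leverage scores}
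In the Gaussian case, the leverage scores force the cardinal function of a central node to concentrate on the $e_m^\F$ with $m$ close to $N$. A unit vector of $\F$ of this kind is at most about $\alpha^{N/2}$ near the origin, while its supremum is at least $e^{-o(N)}$. The ratio is a lower bound for $\Lambda_N$ (Appendix~\ref{app:gau}).

\section{Conclusion}\label{sec:con}
Repulsion gives VS its spectral error bounds, but it does not make interpolation stable. We found the growth exponent of the Lebesgue constant for periodic Sobolev kernels of every order and dimension, for geometrically decaying spectra on the circle, and for the Gaussian kernel on the line.

Some finer questions remain. We did not close the factor $(\log N)^{3/4}$ in Theorem~\ref{thm:ana}. The upper bound in Theorem~\ref{thm:sob} carries a factor $N^{o(1)}$, so it does not decide whether $\Lambda_N$ is bounded for $\nu\le1/2$. For intermediate spectra such as $\exp(-|m|^\gamma)$ with $0<\gamma<1$, and for analytic kernels on $\T^d$ with $d\ge2$, we have only Theorem~\ref{thm:gen}.

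\appendix

\section{Technical results from the literature}
\subsection{Symmetric polynomials and DPPs}
For any summable family of at least $n$ positive numbers, and $0\le j<n$,
\begin{equation}\label{eq:sym}
\frac{R_{n-1}}n\le\frac{p_n}{p_{n-1}}\le\frac{R_j}{n-j}.
\end{equation}
The lower bound follows from $np_n=\sum_{|V|=n-1}\prod_{m\in V}\sigma_m\sum_{m\notin V}\sigma_m$. The upper bound is Theorem~3.1 of \citet{GS12}, which passes to infinite families by taking limits.

Given $U$, the correlation function $\rho_n(y_1,\dots,y_n)$ of the nodes is the Gram determinant of the vectors $\Phi(y_j)=(e_m(y_j))_{m\in U}$. The number of nodes in a set is distributed as a sum of independent Bernoulli variables \citep{HKPV06}. In particular, a set with expected count $\lambda$ is empty with probability at most $e^{-\lambda}$. Fischer's inequality gives $\rho_{n+n'}\le\rho_n\otimes\rho_{n'}$. On the torus, $\rho_1=N$.

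\subsection{Sobolev functions with many zeros}
Let $s>d/2$. If $f\in H^s(\T^d)$ has a zero in every closed ball of radius $\varphi$, and $\varphi$ is small enough, then \citep[Theorem~4.1]{ALT07}
\begin{equation}\label{eq:zeros}
\|f\|_{L_2}\le C\varphi^s\|f\|_{H^s}.
\end{equation}

\subsection{The circular unitary ensemble}
Let $\EX_n$ denote expectation under the CUE, the law with density $\frac1{n!}\prod_{i<j}|z_i-z_j|^2$ on $n$ points of the unit circle, and let $W(z)=\prod_{j\le n}(z-z_j)$. Let $V$ be a smooth real function of mean zero on the circle, and put $\mathcal Q(V)=\sum_{l\ge1}l|\hat V_l|^2$. The convergence in the strong Szeg\H{o} theorem is monotone \citep[Chapter~6]{Sim05}, so
\begin{equation}\label{eq:szego}
\EX_n\,e^{\sum_jV(z_j)}\le e^{\mathcal Q(V)}.
\end{equation}
For fixed distinct points $\zeta_a$ of the circle and fixed $\gamma_a>0$, \citet{Wid73} proved that, as $n\to\infty$,
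\begin{equation}\label{eq:widom}
\EX_n\Big[e^{\sum_jV(z_j)}\prod_a|W(\zeta_a)|^{2\gamma_a}\Big]\sim e^{\mathcal Q(V)}\prod_a\Big(c(\gamma_a)n^{\gamma_a^2}e^{-\gamma_aV(\zeta_a)}\Big)\prod_{a<b}|\zeta_a-\zeta_b|^{-2\gamma_a\gamma_b},
\end{equation}
where $c(\gamma)>0$ depends only on $\gamma$; see \citet[Theorem~1.1]{DIK11}. By \citet[Theorem~1.2]{CMN18},
\begin{equation}\label{eq:cmn}
\max_{|z|=1}|W(z)|\gep n(\log n)^{-3/4}.
\end{equation}

Let $\mathsf E_l$ and $\mathsf H_l$ be the elementary and complete symmetric polynomials of degree $l$ in the $z_j$. Each is zero or an irreducible character of the unitary group, so $\EX_n|\mathsf E_l|^2\le1$ and $\EX_n|\mathsf H_l|^2\le1$. For fixed $l$ they are fixed polynomials in the power sums. By \eqref{eq:szego}, each of their moments is then bounded in $n$.

\subsection{Eigenfunctions of the Gaussian kernel}
In the setting of Theorem~\ref{thm:gau}, $e_m(x)=C_\alpha e^{-(1-\alpha)x^2/2}h_m\big(x\sqrt{(1-\alpha^2)/\alpha}\big)$, where the Hermite polynomials $h_m$ are orthonormal for the standard normal law \citep[Section~4.3.1]{RW06}. The relations $th_m=\sqrt{m+1}\,h_{m+1}+\sqrt m\,h_{m-1}$ and $h_m'=\sqrt m\,h_{m-1}$ become
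\begin{equation}\label{eq:rec}
xe_m^\F=\frac{\sqrt{m+1}\,e^\F_{m+1}+\alpha\sqrt m\,e^\F_{m-1}}{\sqrt{1-\alpha^2}},\qquad (e_m^\F)'=\beta_0\big(\sqrt m\,e^\F_{m-1}-\sqrt{m+1}\,e^\F_{m+1}\big),
\end{equation}
with $\beta_0=\sqrt{(1-\alpha)/(1+\alpha)}$. Uniformly on compact sets, $e^{-t^2/4}h_m(t)=cm^{-1/4}\big(\cos(t\sqrt{m+1/2}-m\pi/2)+o(1)\big)$ \citep[Section~8.22]{Sze75}. Hence
\begin{equation}\label{eq:herm}
\max_{[-1,1]}|e_m|\le C,\qquad\int_{-1}^1e_m^2\,\dd\omega\ge\frac c{\sqrt{m+1}}.
\end{equation}

\section{Proofs}
\subsection{Proofs of Theorem~\ref{thm:gen} and Proposition~\ref{prop:sph}}\label{app:gen}
\subsubsection{The upper bounds}
Let $t=Np_N/p_{N-1}$. Integrating \eqref{eq:card} against the density of VS gives
\[
\EX\|\ell_i\|_\F^2\le1/t,\qquad\EX\|\ell_i\|_{L_2(\omega)}^2\le1.
\]
Since $\Lambda_N^2\le N\sum_i\|\ell_i\|_\infty^2$ and $\|\ell_i\|_\infty^2\le\|k\|_\infty\|\ell_i\|_\F^2$, we get \eqref{eq:gen}.

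For $f\in\F$, the Cauchy--Schwarz inequality gives
\[
|f(y)|^2\le\big(\|f\|_{L_2(\omega)}^2+t\|f\|_\F^2\big)\sum_m\frac{\sigma_m|e_m(y)|^2}{\sigma_m+t}.
\]
If $k$ is homogeneous, the last sum equals $\sum_m\sigma_m/(\sigma_m+t)\le N-1+R_{N-1}/t$, which is at most $N$ by \eqref{eq:sym}. Thus $\EX\|\ell_i\|_\infty^2\le2N$ and $\EX\Lambda_N^2\le2N^3$. \qed

\subsubsection{The sphere}
Let $G$ be a real $N\times N$ matrix with density proportional to $(\Det G)^2\exp(-\sum G_{ij}^2/2)$. Write $G=DX$, where $D$ is the diagonal matrix of row norms. The rows of $X$ follow VS, and the $D_{ii}^2$ are $\chi^2_{N+2}$ variables. Let $\lambda_{\min}$ be the least eigenvalue of $GG^\top$ and $u$ a unit eigenvector for it. By orthogonal invariance, $u$ is uniform on the sphere up to sign.

The interpolant of the data $\xi_i=\operatorname{sign}u_i$ is $y\mapsto y\cdot G^{-1}D\xi$. Hence
\[
\Lambda_N\ge\|G^{-1}D\xi\|_2\ge\lambda_{\min}^{-1/2}\,\|u\|_1\min_iD_{ii}.
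\]
Each of the last two factors exceeds $\sqrt N/2$ with probability tending to one. It remains to show that $\lambda_{\min}\lep1/N$.

The eigenvalues of $GG^\top$ have density proportional to $\prod_i\lambda_i^{1/2}e^{-\lambda_i/2}\prod_{i<j}|\lambda_i-\lambda_j|$. Shifting them by $t$ gives
\[
\PP(\lambda_{\min}>t)=e^{-Nt/2}\,\EX\Det\big(I+t(GG^\top)^{-1}\big)^{1/2}.
\]
The Gram determinant of $N-j$ independent standard Gaussian vectors of $\R^N$ has mean $N!/j!$. By the complementary minor formula, each principal $j\times j$ minor of $(GG^\top)^{-1}$ therefore has mean $1/j!$. So the last determinant has mean $\sum_j\binom Njt^j/j!\le e^{2\sqrt{Nt}}$, and $\PP(\lambda_{\min}>t)\le e^{-Nt/2+\sqrt{Nt}}$. \qed

\subsection{Proof of Theorem~\ref{thm:sob}: the lower bound}\label{app:low}
\subsubsection{Preliminaries}
Put $h=N^{-1/d}$ and $a=1/\sigma$, so that $|\partial^\gamma a(\xi)|\le C_\gamma(1+|\xi|)^{2s-|\gamma|}$. Write $b(D)$ for the Fourier multiplier with symbol $b$. Then $\langle f,g\rangle_\F=\int a(D)f\,\bar g\,\dd\omega$. As $R_n$ is of order $n^{-2\nu/d}$, \eqref{eq:incl} and \eqref{eq:sym} give
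\begin{equation}\label{eq:incl2}
\PP(m\in U)\le Ch^{-2s}\sigma_m.
\end{equation}

Fix smooth even functions $\chi,\psi:\R^d\to[0,1]$. The first is supported in the open unit ball, with $\chi(0)=1$. The second equals one on the unit ball and vanishes for $|\xi|\ge2$. We call $f$ an \emph{$r$-bump at $x$} if
\[
|\partial^\gamma f(z)|\le C_{\gamma,L}\,r^{-|\gamma|}(1+|z-x|/r)^{-L}\quad\text{for all }\gamma,L,
\]
with constants independent of $r$ and $x$. Poisson summation and integration by parts show that, for $r\le1$,
\begin{equation}\label{eq:poisson}
\forall\gamma,\ |\partial^\gamma b(\xi)|\le\frac{C_\gamma r^{|\gamma|}}{(1+r|\xi|)^{2s}}\quad\Longrightarrow\quad\forall L,\ \Big|\sum_mb(m)e^{\ii m\cdot z}\Big|\le\frac{C_Lr^{-d}}{(1+|z|/r)^{L}}.
\end{equation}
In particular, the convolution kernel of $\psi(rD)$ is $r^{-d}$ times an $r$-bump at $0$.

\subsubsection{The effect of an isolated pair}
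Let $\varpi(t)=t^{\bar\nu}$ if $\nu\ne1$, and $\varpi(t)=t\sqrt{\log(1/t)}$ if $\nu=1$.

\begin{lemma}\label{lem:pair}
Let $r\le1$ and $t\le1/3$. If $|x_1-x_2|=tr$ and no third node is within distance $r$ of $x_1$, then $\|\ell_1\|_\infty\ge c\,t/\varpi(t)^2$.
\end{lemma}
\begin{proof}
Write $\ell_1=f_0+f_1$ with $f_0=\psi(rD)\ell_1$. Then $\|\nabla f_0\|_\infty\le C\|\ell_1\|_\infty/r$, and
\[
|f_1(x_1)-f_1(x_2)|^2\le\|\ell_1\|_\F^2\sum_{|m|>1/r}\sigma_m\min(2,tr|m|)^2\le C\|\ell_1\|_\F^2\,r^{2\nu}\varpi(t)^2.
\]
Since $\ell_1(x_1)-\ell_1(x_2)=1$, either $\|\ell_1\|_\infty\ge c/t\ge ct/\varpi(t)^2$, and we are done, or
\begin{equation}\label{eq:alt}
\|\ell_1\|_\F^2\ge c\,r^{-2\nu}\varpi(t)^{-2}.
\end{equation}
The function
\[
g(z)=\chi\Big(\frac{z-x_1}r\Big)\frac{(z-x_2)\cdot(x_1-x_2)}{r|x_1-x_2|}
\]
is an $r$-bump. It equals $t$ at $x_1$ and zero at the other nodes, so $\Pi g=t\ell_1$. Therefore
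\begin{equation}\label{eq:test}
t\|\ell_1\|_\F^2=\langle g,\ell_1\rangle_\F\le\|a(D)g\|_{L_1}\|\ell_1\|_\infty.
\end{equation}
Split $a$ smoothly into dyadic pieces $a_j$, $j\ge0$, and fix an integer $n>s$. By \eqref{eq:poisson}, $a_j(D)$ has norm at most $C2^{2sj}$ on $L_1$. For $j\ge1$, the operator $a_j(D)|D|^{-2n}$ has norm at most $C2^{2(s-n)j}$. Hence
\[
\|a(D)g\|_{L_1}\le C\sum_{j\ge0}2^{2sj}r^d\min\big(1,(2^jr)^{-2n}\big)\le Cr^{-2\nu}.
\]
Together with \eqref{eq:alt} and \eqref{eq:test}, this proves the lemma.
\end{proof}

\subsubsection{The existence of an isolated pair}
Fix $T\ge1$, and let $t=TN^{-1/(d+2\bar\nu)}$ and $\delta=th$. The constants below do not depend on $T$, provided that $N$ is large. Let $Z$ count the pairs of nodes at distance at most $\delta$. Since $\rho_2(x,x+z)=\sum_{m,m'\in U}(1-\cos((m-m')\cdot z))$,
\[
\EX[Z\mid U]\ge c\,\delta^d\sum_{m,m'\in U}\min(1,\delta|m-m'|)^2.
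\]
We claim that, with probability tending to one,
\begin{equation}\label{eq:EZ}
\EX[Z\mid U]\ge cNt^{d+2\bar\nu}\ge cT.
\end{equation}
For $\nu\ge1$ this holds for every $U$, because at least half of the pairs have $|m-m'|\ge c/h$.

For $\nu<1$, let $S=\{m:|m|\ge1/\delta\}$. The probability $\pi_j=\PP(|U\cap S|=j)$ is proportional to $p_j(S)p_{N-j}(S^c)$, where the argument indicates which eigenvalues are used. Let $j\le N/2$. The eigenvalues in $S$ sum to at least $c\delta^{2\nu}$, and the $j$ largest of them sum to at most $CN\delta^{2s}=o(\delta^{2\nu})$. So \eqref{eq:sym} gives
\[
\frac{p_{j+1}(S)}{p_j(S)}\ge\frac{c\delta^{2\nu}}{j+1},\qquad\frac{p_{N-j}(S^c)}{p_{N-j-1}(S^c)}\le\frac{R_{\lfloor N/4\rfloor}}{N/4}\le Ch^{2s},
\]
and $\pi_{j+1}/\pi_j\ge cNt^{2\nu}/(j+1)$. Since $Nt^{2\nu}$ tends to infinity and is $o(N)$, it follows that $|U\cap S|\ge cNt^{2\nu}$ with probability tending to one. By \eqref{eq:incl2}, the expected number of $m'\in U$ with $|m'|>1/(2\delta)$ is $o(N)$. Pairing each $m\in U\cap S$ with the remaining $m'$ proves \eqref{eq:EZ}.

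Fischer's inequality gives $\rho_4\le\rho_2\otimes\rho_2$ and $\rho_3\le N\rho_2$. Hence $\operatorname{Var}(Z\mid U)\le(1+CN\delta^d)\EX[Z\mid U]$. Fix $\epsilon\in(0,1)$, and let $Z'$ count those pairs that have a third node within $\epsilon h$ of one of their points. The same inequality gives $\EX[Z'\mid U]\le C\epsilon^d\,\EX[Z\mid U]$. By the inequalities of Chebyshev and Markov,
\[
\PP(Z\le Z')\le C/T+C\epsilon^d+o(1).
\]
When $Z>Z'$, Lemma~\ref{lem:pair} applies with $r=\epsilon h$ and a distance ratio of at most $t/\epsilon$. For $\nu>1/2$ its bound is decreasing in that ratio. It gives $\Lambda_N\gep N^\kappa$ if $\nu\neq1$, and $\Lambda_N\gep N^\kappa/\log N$ if $\nu=1$. For $\nu\le1/2$ we only need $\Lambda_N\ge1$. \qed

\subsection{Proof of Theorem~\ref{thm:sob}: the upper bound}\label{app:up}
\subsubsection{Localization}
For $y\in\T^d$, let $u_y=k(\cdot,y)-\Pi k(\cdot,y)$. This function vanishes at the nodes, and $\langle f,u_y\rangle_\F=(f-\Pi f)(y)$. Given $H\le1$, define the weight
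\[
q_y=\prod_{l=1}^dq_{y,l},\qquad q_{y,l}=1+\frac{1-\zeta_l}H,\qquad\zeta_l(z)=e^{\ii(z_l-y_l)},
\]
where $z_l$ and $y_l$ are coordinates. It satisfies $q_y(y)=1$ and
\begin{equation}\label{eq:q}
|q_{y,l}(z)|\ge c\Big(1+\frac{|z_l-y_l|}H\Big),\quad\Big|\frac{q_y(x)}{q_y(z)}\Big|\le\Big(1+\frac{|x-z|}H\Big)^d,\quad\Big|\partial^\gamma\frac1{q_y}\Big|\le\frac{C_\gamma H^{-|\gamma|}}{|q_y|}.
\end{equation}
We conjugate $a(D)$ by this weight, in the manner of \citet{CT73}.

\begin{lemma}\label{lem:loc}
There is $C_0\ge1$ with the following property. Suppose that every closed ball of a small radius $\varphi$ contains a node, and let $H=C_0\varphi$. Then, for all $x,y$, all $r\le H$ and every $r$-bump $f$ at $x$,
\[
|u_y(x)|\le\frac{CH^{2\nu}}{|q_y(x)|},\qquad|f(y)|+|\Pi f(y)|\le\frac{C(H/r)^\nu}{|q_y(x)|}.
\]
\end{lemma}
\begin{proof}
Drop the index $y$, and let $[b]_t^2=\sum_m(|m|+1/H)^{2t}|\hat b_m|^2$. Then
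\[
\|b\|_\infty\le CH^\nu[b]_s,\qquad\|b\|_\F\le C[b]_s,\qquad[b]_{t'}\le H^{t-t'}[b]_t\quad(t'\le t).
\]
For $0\le t\le s$, multiplication by $\zeta_l^j$ has norm at most $(1+|j|H)^t$ for $[\cdot]_t$. Since $1/q_l=\sum_{j\ge0}H(1+H)^{-j-1}\zeta_l^j$, multiplication by $1/q_l$ or by its conjugate has norm at most $C$.

Let $\Delta_l$ be the forward difference in the $l$-th frequency. Then $a(D)(q_lb)=q_l\,a(D)b-H^{-1}\zeta_l\,(\Delta_la)(D)b$. Iterating over the coordinates,
\[
\frac{a(D)(qb)}q=\sum_{J\subset\{1,\dots,d\}}(-H)^{-|J|}\Big(\prod_{l\in J}\frac{\zeta_l}{q_l}\Big)(\Delta_Ja)(D)b,\qquad\Delta_J=\prod_{l\in J}\Delta_l.
\]
As $|J|\le d<2s$, we have $|\Delta_Ja(m)|\le C(|m|+1/H)^{2s-|J|}$. Take the $L_2$ inner product with $v=\bar qu$. The term indexed by $J\ne\emptyset$ is at most $CH^{-|J|}[b]_{s-|J|/2}[v]_{s-|J|/2}$. Hence, for all $b\in\F$,
\begin{equation}\label{eq:comm}
\big|\langle qb,u\rangle_\F-\langle b,v\rangle_\F\big|\le CH^{-1}[b]_{s-1/2}[v]_{s-1/2}.
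\end{equation}

The function $v$ vanishes at the nodes. By \eqref{eq:zeros} and H\"older's inequality, $[v]_s\le C\|v\|_\F$ and $[v]_{s-1/2}\le C\varphi^{1/2}\|v\|_\F$. None of the constants so far depends on $C_0$. Take $b=v$ in \eqref{eq:comm}. Since $qv$ vanishes at the nodes, $\langle qv,u\rangle_\F=v(y)$, and so
\[
\|v\|_\F^2\le CH^\nu\|v\|_\F+(C/C_0)\|v\|_\F^2.
\]
For large $C_0$ this gives $[v]_s\le CH^\nu$. Thus $\|v\|_\infty\le CH^{2\nu}$, which is the first claim.

Now take $b=f/q$. By \eqref{eq:comm}, $|(f-\Pi f)(y)|\le CH^\nu[b]_s$, and also $|f(y)|=|b(y)|\le CH^\nu[b]_s$. By \eqref{eq:q}, $q(x)b$ is an $r$-bump. An $r$-bump with $r\le H$ has $[\cdot]_t\le Cr^{d/2-t}$ for integers $t\ge0$, hence for all $t\ge0$. So $[b]_s\le Cr^{-\nu}/|q(x)|$.
\end{proof}

\subsubsection{The geometry of a typical design}
Partition $\T^d$ into equal cubes, of measure between $3\log N/N$ and $4\log N/N$, and let $\varphi$ be their diameter. By Chernoff's bound, with probability tending to one, each cube contains between $1$ and $C\log N$ nodes. Lemma~\ref{lem:loc} then applies with $H$ of order $h(\log N)^{1/d}$, and \eqref{eq:q} gives
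\begin{equation}\label{eq:sumq}
\sup_y\sum_i\frac1{|q_y(x_i)|}\le C(\log N)^{d+1}.
\end{equation}
Fix $\epsilon\in(0,1)$, and define $r_0=hN^{-\epsilon}$, $M=\lceil2/(d\epsilon)\rceil$ and
\[
Y_i=\prod_{j:\,0<|x_j-x_i|\le r_0}\frac{r_0}{|x_j-x_i|},\qquad Y=\max_iY_i\ge1.
\]

\begin{lemma}\label{lem:typ}
With probability tending to one, every ball of radius $r_0$ centred at a node contains at most $M$ nodes, and $Y\le N^{1/(d+2\bar\nu)+\epsilon}$.
\end{lemma}
\begin{proof}
As $\rho_{M+1}\le N^{M+1}$, the first claim fails with probability at most $N(CNr_0^d)^M\le C^M/N$.

Choose $0<\beta<\bar\nu$ and $0<p<d+2\beta$ with $1/p<1/(d+2\bar\nu)+\epsilon$. By \eqref{eq:incl2}, used for $|m|>1/h$, the variable $\Theta=N^{-1}\sum_{m\in U}(h|m|)^{2\beta}$ has bounded expectation. We may therefore condition on a set $U$ with $\Theta\le N^{d\epsilon}$. We have $\|\Phi(x+z)-\Phi(x)\|^2\le4N\Theta(|z|/h)^{2\beta}$. Subtracting $\Phi(x)$ from the other vectors and applying Hadamard's inequality gives
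\[
\rho_{n+1}(x,x+z_1,\dots,x+z_n)\le N\prod_{j=1}^n4N\Theta(|z_j|/h)^{2\beta}.
\]
Let $\phi(z)=(r_0/|z|)^p\mathbf 1_{|z|\le r_0}$. Expanding the right-hand side of $Y_i^p\le\prod_{j\ne i}(1+\phi(x_j-x_i))$, we get
\[
\EX\Big[\sum_iY_i^p\,\Big|\,U\Big]\le N\exp\Big(4N\Theta\int\phi(z)(|z|/h)^{2\beta}\dd\omega(z)\Big)\le Ne^{C\Theta(r_0/h)^{d+2\beta}}\le CN.
\]
Markov's inequality concludes the proof.
\end{proof}
From now on we work on these events, and constants may depend on $\epsilon$.

\subsubsection{The case $\nu\ge1$}
The function
\[
f(z)=\chi\Big(\frac{z-x_i}{r_0}\Big)\prod_{j:\,0<|x_j-x_i|\le r_0}\frac{(z-x_j)\cdot(x_i-x_j)}{|x_i-x_j|^2}
\]
is $Y_i$ times an $r_0$-bump at $x_i$, and $\Pi f=\ell_i$. By Lemma~\ref{lem:loc},
\begin{equation}\label{eq:crude}
|\ell_i(y)|\le CN^{2\nu\epsilon}\,Y/|q_y(x_i)|.
\end{equation}
This holds for every $\nu>0$. For $\nu\ge1$, we combine it with \eqref{eq:sumq} and Lemma~\ref{lem:typ} and let $\epsilon\to0$, which proves the upper bound.

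\subsubsection{The case $\nu<1$}
Fix $\theta$ with $\nu<\theta<\min(1,2\nu)$. We show that
\begin{equation}\label{eq:fine}
|\ell_i(y)|\le CN^{6\nu\epsilon}\,Y^{2\nu-\theta}/|q_y(x_i)|.
\end{equation}
The upper bound then follows in the same way, on letting $\epsilon\to0$ and $\theta\to\min(1,2\nu)$.

\emph{Step 1: a linear system on one cluster.} By the pigeonhole principle, there is $r\in[r_0N^{-\epsilon},r_0]$ such that no node satisfies $r<|x_j-x_i|\le rN^{\epsilon/M}$. Relabel the nodes so that those within distance $r$ of $x_i$ are $x_1,\dots,x_n$, where $n\le M$. Let $G$ be the function with Fourier coefficients
\[
\hat G_m=(1-\psi(rm))\sigma_m+r^{2s}\psi(rm).
\]
They are of order $(|m|+1/r)^{-2s}$. By \eqref{eq:poisson}, $|G(z)|\le C_Lr^{2\nu}(1+|z|/r)^{-L}$. Summing the Fourier series gives $|G(z)-G(z')|\le Cr^{2\nu}(|z-z'|/r)^{\theta'}$ for $\theta<\theta'<\min(1,2\nu)$. A weighted geometric mean of these two bounds gives, for all $L$,
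\begin{equation}\label{eq:G}
|G(z)-G(z')|\le C_Lr^{2\nu}(|z-z'|/r)^\theta(1+|z|/r)^{-L}\qquad(|z-z'|\le2r).
\end{equation}

Let $\lambda=\delta_y-\sum_j\ell_j(y)\delta_{x_j}$, so that $u_y=\sigma(D)\lambda$ and $\int f\dd\lambda=(f-\Pi f)(y)$. Then $G*\lambda=u_y-w$, where $w=\psi(rD)u_y-r^{2s}\psi(rD)\lambda$. The two bounds of Lemma~\ref{lem:loc} control the two terms of $w$, and give
\[
|w(x)|+r|\nabla w(x)|\le CH^{2\nu}/|q_y(x)|.
\]
Since $u_y$ vanishes at the nodes, we have, for $j\le n$,
\begin{equation}\label{eq:sys}
\sum_{l\le n}G(x_j-x_l)\ell_l(y)=g(x_j),\qquad g(x)=w(x)+G(x-y)-\sum_{l>n}\ell_l(y)G(x-x_l).
\end{equation}
On the cluster, the last sum is smaller than any power of $1/N$, by \eqref{eq:crude} and the choice of $r$. The quantities $H$, $1/|q_y|$ and the distances between nodes are all at least $N^{-C}$. With $B=C(H/r)^{2\nu}/|q_y(x_i)|$, the bounds \eqref{eq:q} and \eqref{eq:G} therefore give, for $j,l\le n$,
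\begin{equation}\label{eq:rhs}
|g(x_j)|\le Br^{2\nu},\qquad|g(x_j)-g(x_l)|\le Br^{2\nu}(|x_j-x_l|/r)^\theta.
\end{equation}

\emph{Step 2: solving the system.} Put $\lambda_1=\delta_{x_1}$ and $t_1=2$. For $2\le j\le n$, let $x_{j'}$ be nearest to $x_j$ among $x_1,\dots,x_{j-1}$, and put $\lambda_j=\delta_{x_j}-\delta_{x_{j'}}$ and $t_j=|x_j-x_{j'}|/r$. Then $1/Y\le t_j\le2$. Define
\[
A_{jl}=r^{-2\nu}\,t_j^{-\theta}\,t_l^{\theta-2\nu}\iint G(x-x')\,\dd\lambda_j(x)\,\dd\lambda_l(x').
\]
We have $|\hat\lambda_j(m)|\le2\min(1,t_j(1+r|m|))$. Using $\min(1,\xi)\le\xi^\theta$ for $\lambda_j$, and comparing the Fourier sum with an integral,
\[
|A_{jl}|\le Ct_l^{\theta-2\nu}\int_0^\infty\xi^{\theta-2\nu-1}\min(1,t_l\xi)\,\dd\xi\le C,
\]
because $0<2\nu-\theta<1$.

Next we bound $\Det A$ from below, by the local nondeterminism argument of \citet{Pit78}. The function $\chi((\cdot-x_j)/(t_jr))$ equals one at $x_j$ and zero at $x_1,\dots,x_{j-1}$. Its norm in the RKHS of $G$ is at most $C(t_jr)^{-\nu}$. So the $j$-th Cholesky pivot of $(G(x_j-x_l))_{j,l\le n}$ is at least $c(t_jr)^{2\nu}$. The passage from $(\delta_{x_j})$ to $(\lambda_j)$ is unitriangular, hence $\Det A\ge c$. By Cramer's rule, the entries of $A^{-1}$ are bounded.

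Write $\sum_{l\le n}\ell_l(y)\delta_{x_l}=\sum_{l\le n}b_l\lambda_l$. By \eqref{eq:sys} and \eqref{eq:rhs}, $|\sum_lA_{jl}\,t_l^{2\nu-\theta}b_l|\le B$ for all $j$. Thus $|b_l|\le CBY^{2\nu-\theta}$. Since $|\ell_i(y)|\le\sum_l|b_l|$ and $H/r\le N^{3\epsilon}$ for large $N$, this proves \eqref{eq:fine}. \qed

\subsection{Proof of Theorem~\ref{thm:ana}}\label{app:ana}
Identify $x\in\T$ with $z=e^{\ii x}$. Let $n_+=\lfloor N/2\rfloor$, $n_-=N-1-n_+$ and $U_0=\{-n_-,\dots,n_+\}$. Put $j(m)=\big||m|-n_+\big|$. By Assumption~\ref{as:ana},
\begin{equation}\label{eq:ratio}
\sigma_m\ge\sigma_{n_+}\alpha^{-j(m)}\quad(m\in U_0),\qquad\sigma_m\le\sigma_{n_+}\alpha^{j(m)}\quad(m\notin U_0).
\end{equation}
The projection DPP attached to $U_0$ is the CUE.

\subsubsection{Reduction to polynomial interpolation}
Let $\mathcal P=\Span(z^m)_{m\in U_0}$. For $m\notin U_0$, long division by $W$ gives a Laurent polynomial $P_m$ with
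\begin{equation}\label{eq:div}
z^m-z^{-n_-}W(z)P_m(z)\in\mathcal P.
\end{equation}
Explicitly, for $l\ge1$,
\[
P_{n_++l}(z)=\sum_{b=0}^{l-1}\mathsf H_bz^{l-1-b},\qquad P_{-n_--l}(z)=\frac1{W(0)}\sum_{b=0}^{l-1}\overline{\mathsf H_b}\,z^{b-l}.
\]
In both cases $l\le j(m)+1$. So the moduli of the coefficients of $P_m$ sum to at most $\sum_{b\le j(m)}|\mathsf H_b|$. Note also that the coefficients of $z^l$ and $z^{N-l}$ in $W$ both have modulus $|\mathsf E_l|$.

\begin{lemma}\label{lem:str}
For any distinct nodes,
\[
\ell_i(z)=\Big(\frac{z_i}z\Big)^{n_-}\frac{W(z)}{W'(z_i)}\Big(\frac1{z-z_i}-g_i(z)\Big),
\]
where $\|g_i\|_\infty\le\Gamma:=C\big(\sum_{l\ge0}\alpha^{l/2}|\mathsf E_l|\big)\big(\sum_{l\ge0}\alpha^{l/2}|\mathsf H_l|\big)$.
\end{lemma}
\begin{proof}
Let $f=z^{-n_-}W/(z-z_i)\in\mathcal P$. Its coefficient at distance $l$ from either end of $U_0$ has modulus at most $\sum_{b\le l}|\mathsf E_b|$. By \eqref{eq:ratio}, $\sqrt{\sigma_{n_+}}\|f\|_\F\le Q:=C\sum_l\alpha^{l/2}|\mathsf E_l|$.

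Let $v=f-\Pi f$. Since $\|v\|_\F\le\|f\|_\F$, \eqref{eq:ratio} gives $|\hat v_m|\le Q\alpha^{j(m)/2}$ for $m\notin U_0$. The series $g_i=\sum_{m\notin U_0}\hat v_mP_m$ therefore converges uniformly, with $\|g_i\|_\infty\le\Gamma$. By \eqref{eq:div}, $v-z^{-n_-}Wg_i$ belongs to $\mathcal P$. It vanishes at the $N$ nodes, so it is zero. The formula follows from $\Pi f=f(z_i)\ell_i$.
\end{proof}

Let $\mathcal L(z)=\sum_i|W(z)|/(|W'(z_i)||z-z_i|)$ be the Lebesgue function of polynomial interpolation. Let $z_*$ maximize $|W|$ on the circle. Lemma~\ref{lem:str} gives
\begin{equation}\label{eq:sand}
|W(z_*)|\sum_{i:\,|z_i-z_*|\le1/(1+\Gamma)}\frac1{|W'(z_i)|}\ \le\ \Lambda_N\ \le\ (1+2\Gamma)\|\mathcal L\|_\infty.
\end{equation}
For polynomial interpolation, the same holds with $\Gamma=0$. Under the CUE, $\EX_N\Gamma\le C$. For the roots of unity, $|\mathsf E_l|,|\mathsf H_l|\le1$ and $\|\mathcal L\|_\infty=\mathcal O(\log N)$, so that $\Lambda_N=\mathcal O(\log N)$.

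\subsubsection{Reduction to the CUE}
\begin{lemma}\label{lem:cont}
For every integer $L\ge1$ and every event $A$,
\[
\PP_{\mathrm{VS}}(A)\le C\alpha^L+C_L\,\PP_{\mathrm{CUE}}(A)^{1/2}.
\]
\end{lemma}
\begin{proof}
By \eqref{eq:ratio}, the probability of a set $U$ is at most $\prod_{m\in U\triangle U_0}\alpha^{j(m)}$. The function $j$ takes each value at most four times, so
\[
\PP(m\in U\triangle U_0)\le\alpha^{j(m)}\prod_{m'}(1+\alpha^{j(m')})\le C\alpha^{j(m)}.
\]
Outside an event of probability $C\alpha^L$, we thus have $j\le L$ on $U\triangle U_0$.

Fix such a $U$. Its DPP has density $|\mathcal D|^2$ with respect to the CUE, where $\mathcal D=\Det(z_i^m)_{m\in U}/\Det(z_i^m)_{m\in U_0}$. By \eqref{eq:div}, $\mathcal D$ is, up to sign, a determinant indexed by $m\in U\setminus U_0$ and $m'\in U_0\setminus U$. Its $(m,m')$ entry is the coefficient of $z^{m'}$ in $z^{-n_-}WP_m$. This determinant has size at most $2L+2$, and its entries are bounded by $\sum_{b\le L}|\mathsf H_b|\sum_{l\le2L+1}|\mathsf E_l|$. Hence $\EX_N|\mathcal D|^4$ is bounded in terms of $L$ alone. The Cauchy--Schwarz inequality concludes the proof.
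\end{proof}
Any relation $\lep$ that holds under the CUE therefore holds under VS. We work under the CUE for the rest of this proof.

\subsubsection{The upper bound}
Removing one or two points from the CUE density gives, for $F\ge0$,
\begin{align}
\EX_N\sum_iF(z_i;\bm z_{-i})&=\int\EX_{N-1}\big[|W(\zeta)|^2F(\zeta;\bm z)\big]\dd\omega(\zeta),\label{eq:palm1}\\
\EX_N\sum_{i\ne j}F(z_i,z_j;\bm z_{-ij})&=\iint|\zeta-\zeta'|^2\,\EX_{N-2}\big[|W(\zeta)W(\zeta')|^2F(\zeta,\zeta';\bm z)\big]\dd\omega(\zeta)\dd\omega(\zeta').\label{eq:palm2}
\end{align}
We also need a version of \eqref{eq:widom} that is uniform in the $\zeta_a$:
\begin{equation}\label{eq:unif}
\EX_n\Big[e^{\sum_jV(z_j)}\prod_a|W(\zeta_a)|^{2\gamma_a}\Big]\le Cn^{\sum_a\gamma_a^2}\prod_{a<b}|\zeta_a-\zeta_b|^{-2\gamma_a\gamma_b}.
\end{equation}
Here $V$ ranges over a bounded set of real trigonometric polynomials of fixed degree and mean zero. Two-sided estimates of this kind are due to \citet{Fah21}, but the upper bound has a short proof. Let $\varrho=e^{-1/n}$. On the circle, $|1-z|^2\le|1-\varrho z|^2/\varrho$. So the left-hand side is at most $C\,\EX_ne^{\sum_j\tilde V(z_j)}$, where $\tilde V(z)=V(z)+\sum_a\gamma_a\log|1-\varrho z/\zeta_a|^2$. Moreover,
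\[
\mathcal Q(\tilde V)=\mathcal O(1)-\sum_{a,b}\gamma_a\gamma_b\log|1-\varrho^2\zeta_a/\zeta_b|.
\]
Since $|1-\varrho^2z|\ge\varrho|1-z|$ on the circle, \eqref{eq:unif} follows from \eqref{eq:szego}.

Now expand $\mathcal L(z)^2$ and apply \eqref{eq:palm1} and \eqref{eq:palm2}:
\[
\EX_N\mathcal L(z)^2=\EX_{N-1}|W(z)|^2+\iint|z-\zeta||z-\zeta'|\,\EX_{N-2}\big[|W(z)|^2|W(\zeta)||W(\zeta')|\big]\dd\omega(\zeta)\dd\omega(\zeta').
\]
The first term is at most $N$. By \eqref{eq:unif} with exponents $(1,\frac12,\frac12)$, the integrand is at most $CN^{3/2}|\zeta-\zeta'|^{-1/2}$. Hence $\EX_N\mathcal L(z)^2\le CN^{3/2}$.

For suitable unimodular data, the interpolating polynomial $P$ satisfies $|P|\le\mathcal L$ and $\|P\|_\infty=\|\mathcal L\|_\infty$. Its degree is less than $N$, so $\|P\|_\infty^2\le N\int|P|^2\dd\omega$. Thus $\EX_N\|\mathcal L\|_\infty^2\le CN^{5/2}$, and \eqref{eq:sand} gives $\Lambda_N\lep N^{5/4}$.

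\subsubsection{The lower bound}
\begin{lemma}\label{lem:arc}
For every fixed arc $I$ of positive length, $\sum_{z_i\in I}|W'(z_i)|^{-1}\gep N^{1/4}$.
\end{lemma}
\begin{proof}
We cancel the low frequencies of $\log|W|$ so that the sum concentrates. Fix $M\ge1$, and let
\[
v(z)=-\operatorname{Re}\sum_{l=1}^M\frac{z^l}l,\qquad X(\zeta)=\sum_{j=1}^Nv(z_j/\zeta),\qquad S=N^{-1/4}\sum_{z_i\in I}\frac{e^{X(z_i)}}{|W'(z_i)|}.
\]
For $V=v(\cdot/\zeta)$ we have $\mathcal Q(V)=-v(1)/4$. By \eqref{eq:palm1}, \eqref{eq:widom} and rotation invariance,
\[
\EX_NS\longrightarrow\omega(I)\,c(\tfrac12)\,e^{v(1)-v(1)/4-v(1)/2}=:\omega(I)\,c_M>0.
\]
By \eqref{eq:palm1} and \eqref{eq:szego}, the diagonal terms of $\EX_NS^2$ contribute $\mathcal O(N^{-1/2})$. By \eqref{eq:palm2}, the other terms contribute
\[
N^{-1/2}\iint_{I^2}e^{2v(1)+2v(\zeta/\zeta')}\,\EX_{N-2}\Big[e^{\sum_jV(z_j)}|W(\zeta)W(\zeta')|\Big]\dd\omega(\zeta)\dd\omega(\zeta'),
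\]
now with $V=v(\cdot/\zeta)+v(\cdot/\zeta')$. For this function, $V(\zeta)=V(\zeta')=v(1)+v(\zeta/\zeta')$ and $\mathcal Q(V)=-V(\zeta)/2$. By \eqref{eq:widom}, with \eqref{eq:unif} for domination,
\[
\frac{\EX_NS^2}{(\EX_NS)^2}\longrightarrow\frac1{\omega(I)^2}\iint_{I^2}\frac{e^{v(\zeta/\zeta')/2}}{|\zeta-\zeta'|^{1/2}}\,\dd\omega(\zeta)\dd\omega(\zeta').
\]
As $M\to\infty$, $v(z)\to\log|1-z|$ for $z\ne1$. Also $v\le1$, by Young's inequality $\sum_{l\le M}\cos(lx)/l\ge-1$. So the right-hand side tends to one.

Given $\epsilon>0$, Chebyshev's inequality thus provides an $M$ such that $S\ge\omega(I)c_M/2$ with probability at least $1-\epsilon$, for large $N$. For this $M$, $\|X\|_\infty\le\sum_{l\le M}|\sum_jz_j^l|\lep1$ by \eqref{eq:szego}. The sum in the lemma is at least $N^{1/4}e^{-\|X\|_\infty}S$.
\end{proof}

Choose $\Gamma_0$ such that $\Gamma\le\Gamma_0$ with probability at least $1-\epsilon$. Partition the circle into finitely many arcs of length at most $1/(1+\Gamma_0)$. One of them contains $z_*$. When $\Gamma\le\Gamma_0$, \eqref{eq:sand} gives
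\[
\Lambda_N\ge|W(z_*)|\,\min_I\sum_{z_i\in I}\frac1{|W'(z_i)|}.
\]
By \eqref{eq:cmn} and Lemma~\ref{lem:arc}, $\Lambda_N\gep N^{5/4}(\log N)^{-3/4}$. \qed

\subsection{Proof of Theorem~\ref{thm:gau}}\label{app:gau}
Euler's identity $p_N=\sigma_0^N\alpha^{N(N-1)/2}/\prod_{j=1}^N(1-\alpha^j)$ gives $p_N/p_{N-1}=\sigma_{N-1}/(1-\alpha^N)$. So \eqref{eq:gen} yields $\EX\Lambda_N^2\le CN\alpha^{-N}$, which is the upper bound.

For the lower bound, fix $\sqrt\alpha<\vartheta_0<\vartheta<1$. By Proposition~\ref{prop:mix} and \eqref{eq:incl}, $\EX\tau_m\le C\alpha^{m-N}$ and $\EX(1-\tau_m)\le C\alpha^{N-m}$. By Markov's inequality and a union bound, with probability at least $1-C/T$,
\begin{equation}\label{eq:lev}
\tau_m\le T\vartheta_0^{2(m-N)}\quad(m\ge N),\qquad1-\tau_m\le T\vartheta_0^{2(N-m)}\quad(m\le N).
\end{equation}
Also, $U$ contains every $m\le N/2$ with probability tending to one. Given such a $U$, the interval $[-1,1]$ is empty with probability at most $e^{-c\sqrt N}$, by \eqref{eq:herm}. We may thus assume that \eqref{eq:lev} holds and that $|x_i|\le1$ for some $i$. Constants may now depend on $T$, $\vartheta_0$ and $\vartheta$.

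Let $u=\ell_i/\|\ell_i\|_\F=\sum_ma_me_m^\F$. Then $\Lambda_N\ge\|u\|_\infty/|u(x_i)|$.

\subsubsection{The value at the node}
Since $u\in\mathcal T(\bx)$, we have $|a_m|\le\sqrt{\tau_m}\le C\vartheta_0^{m-N}$ for $m\ge N$. By \eqref{eq:rec}, the function $v(y)=(y-x_i)u(y)$ belongs to $\F$, with $\|v\|_\F\le C\sqrt N$ and with coefficients
\[
b_m=\frac{\sqrt m\,a_{m-1}+\alpha\sqrt{m+1}\,a_{m+1}}{\sqrt{1-\alpha^2}}-x_ia_m.
\]
This function vanishes at every node, so it is orthogonal to $\mathcal T(\bx)$. For $1\le m\le N$, using $N/m\le1+N-m$,
\[
\frac{|b_m|}{\sqrt m}\le\frac{\|v\|_\F\sqrt{1-\tau_m}}{\sqrt m}\le C\vartheta^{N-m}.
\]
Hence $A_m=|a_m|\vartheta^{m-N}$ satisfies $A_N,A_{N+1}\le1$ and
\[
A_{m-1}\le\frac\alpha{\vartheta^2}\sqrt{1+\frac1m}\,A_{m+1}+\frac{A_m}{\vartheta\sqrt m}+C\qquad(1\le m\le N).
\]
For $m$ beyond a fixed $m_0$, the two coefficients sum to at most a constant smaller than one. Downward induction bounds $A_m$ for $m\ge m_0$, and the last $m_0$ steps cost a constant factor. Therefore
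\begin{equation}\label{eq:conc}
|a_m|\le C\vartheta^{|m-N|}\quad\text{for all }m\ge0.
\end{equation}
With \eqref{eq:herm}, we get $|u(x_i)|\le C\sum_m\vartheta^{|m-N|}\alpha^{m/2}\le C\vartheta^N$.

\subsubsection{The supremum}
In terms of the Fourier transform on $\R$, $\|f\|_\F^2=c_0\int|\hat f(\xi)|^2e^{\xi^2/2}\dd\xi$ for a constant $c_0$. So $\pi_u=c_0|\hat u(\xi)|^2e^{\xi^2/2}\dd\xi$ is a probability measure, whose $n$-th moment is $\langle(-\ii\partial)^nu,u\rangle_\F$. Fix $\epsilon>0$. We claim that
\begin{equation}\label{eq:mass}
\pi_u\big(|\xi|<\epsilon\sqrt N\big)\ge c
\end{equation}
for all large $N$ and all unit vectors $u$ that satisfy \eqref{eq:conc}.

Otherwise, take a sequence with $N\to\infty$ along which this mass tends to zero and each $a_{N+j}$ converges to some $a_j^*$. By \eqref{eq:conc}, $A(t)=\sum_{j\in\Z}a_j^*e^{\ii jt}$ is real-analytic, and $|A(t)|^2\dd t/2\pi$ is a probability measure on $[0,2\pi]$. By \eqref{eq:rec}, the coefficient of index $N+j$ of $u'/\sqrt N$ tends to $\beta_0(a^*_{j+1}-a^*_{j-1})$. We iterate this, using \eqref{eq:conc} for domination. It follows that each moment of $\xi/\sqrt N$ under $\pi_u$ tends to the same moment of $-2\beta_0\sin t$ under $|A(t)|^2\dd t/2\pi$. The limit law has compact support, so the laws converge weakly. Since $A$ has finitely many zeros, the limit gives positive mass to $(-\epsilon,\epsilon)$. This contradiction proves \eqref{eq:mass}.

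By \eqref{eq:mass} and Plancherel's theorem, $\|u\|_{L_2(\R)}^2\ge ce^{-\epsilon^2N/2}$. On the other hand,
\[
\|u\|_{L_1(\R)}\le C\big(\|u\|_{L_2(\R)}+\|v\|_{L_2(\R)}\big)\le C\big(\|u\|_\F+\|v\|_\F\big)\le C\sqrt N.
\]
So $\|u\|_\infty\ge cN^{-1/2}e^{-\epsilon^2N/2}$, and
\[
\Lambda_N\ge cN^{-1/2}e^{-\epsilon^2N/2}\,\vartheta^{-N}
\]
with probability at least $1-C/T-o(1)$. Since $T$, $\epsilon$ and $\vartheta>\sqrt\alpha$ are arbitrary, the theorem follows. \qed

\end{document}
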